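# When Does Relaxation Labeling Find the Nearest Strictly Consistent Labeling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear relaxation algorithm of Rosenfeld, Hummel, and Zucker is informally said to carry its input to the nearest consistent labeling. We determine for which sets of strictly consistent labelings, or patterns, this can be literally true. Compatibilities are nonnegative and of any finite order, supports are positive, and no auxiliary objects are used. Some process is correct on every strictly ambiguous input with a unique nearest pattern if and only if the set of patterns is isometric to a product of rescaled constant-weight, even-weight and biorthogonal codes. For any other set, every process with symmetric compatibilities errs on an open set of inputs, and the cause is its Liapunov function. Without symmetry, every set of patterns admits a process that errs only on a set of measure zero. The two general constructions give no bound on the order.

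**Keywords:** relaxation labeling processes, associative memory, basins of attraction, Voronoi cells, reflection groups

## 1. Introduction

The relaxation labeling algorithm of Rosenfeld, Hummel and Zucker [1] uses context to reduce the ambiguity of a weighted assignment of labels to objects. Hummel and Zucker [2] later made precise what a consistent outcome is, and Elfving and Eklundh [3] proved a local convergence theorem. Pelillo [4] joined these threads. Using the Baum-Eagon inequality [5], he showed that symmetric compatibilities make the algorithm increase the average local consistency. He also showed that strictly consistent labelings are asymptotically stable for compatibilities of any order, symmetric or not.

In interpreting these results, Pelillo describes the process as moving to the *nearest* consistent solution, and proposes it as a memory that recalls the nearest stored pattern (see also [6]). The theorems behind this description say nothing about which attractor is reached from a distant input. This raises a question: for which sets of patterns can the compatibilities be chosen so that the basins of attraction are the Voronoi cells?

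Work on other associative memories stops short of this question. Bruck and Blaum [7] built networks having the words of a linear code as local optima. Dembo and Zeitouni [8] designed potentials whose basins extend to nearly half the distance between stored points, and high-order couplings are known to enlarge capacity [9]. For oscillator networks, Heger and Krischer [10] gave regions from which the best matching pattern is certainly recalled. Exact recall is known in special cases, such as the selection of the $k$ largest inputs [11]. An older relative of our question is Cayley's problem on the basins of Newton's method, which are Voronoi cells for quadratics [12]. We know of no earlier characterization of the sets that allow exact recall.

We prove three results, for processes of any finite order with positive supports and no auxiliary objects.

1. Error-free recall is possible exactly when the patterns form, up to isometry, a product of rescaled codes from three classical families (Theorems 3.2 and 6.3).
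2. For all other sets, every symmetric process errs on an open set (Theorem 5.2).
3. For every set, some process, in general asymmetric, errs only on a null set (Theorem 7.1).

Outside the three families and their products, then, recall that is correct almost everywhere is possible, but only by giving up symmetry.

Section 2 fixes the setting, and Section 3 classifies the exceptional sets. Section 4 derives the basic obstruction, which Section 5 strengthens in the symmetric case. Sections 6 and 7 contain the two constructions, and Section 8 discusses what remains open.

## 2. Relaxation Labeling and Nearest Patterns

There are $n$ objects and $m\ge2$ labels, and $u=(i,\lambda)$ denotes an object-label pair. Let $E\subset\mathbb R^{nm}$ be the affine space defined by $\sum_\lambda p_{i\lambda}=1$ for all $i$, and let $E_0$ be the parallel linear space. The assignment space is $\mathbb K=\{p\in E:p\ge0\}$. Interiors and volumes are taken in $E$. The interior $\mathbb K^\circ$ consists of the *strictly ambiguous* labelings and contains the uniform labeling $o$. The vertices of $\mathbb K$ are the *unambiguous* labelings.

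A process of order $K\ge2$ is given by compatibilities $r(u_1,\dots,u_K)\ge0$. Its supports and its operator are

$$q_u(p)=\sum_{u_2,\dots,u_K}r(u,u_2,\dots,u_K)\,p_{u_2}\cdots p_{u_K},\qquad \mathcal T(p)_u=\frac{p_uq_u(p)}{Z_i(p)},\tag{1}$$

where $Z_i=\sum_\lambda p_{i\lambda}q_{i\lambda}$. **We assume throughout that every $q_u$ is positive on $\mathbb K$**, as is the case when the compatibilities are positive. The average local consistency is $A(p)=p\cdot q(p)$. The process is *symmetric* if $\nabla A=Kq$, which follows from the symmetry conditions of [4]. A vertex $c$ is *strictly consistent* if $q_u(c)<Z_i(c)$ whenever $c_u=0$.

Three known facts will be used.

* **(F1)** $(\mathcal T(p)-p)\cdot q(p)>0$ unless $\mathcal T(p)=p$ [4, Theorem 6.1].
* **(F2)** For a symmetric process, $A(\mathcal T(p))\ge A(p)$ [4, 5].
* **(F3)** At a vertex $c$, in the coordinates $p_u$ with $c_u=0$, the derivative $D\mathcal T(c)$ is diagonal with entries $q_u(c)/Z_i(c)$. Hence a strictly consistent labeling is a local attractor, and its basin is open in $\mathbb K$ [3, 4].

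Fix a set $C$ of at least two vertices, called *patterns*. For $c\in C$ put

$$\delta_c(p)=n-c\cdot p=\tfrac12\|p-c\|_1 .$$

This is the expected Hamming distance from $c$ to a labeling drawn from $p$. Minimizing it over $C$ also minimizes the Euclidean distance $|p-c|$, so the three notions of "nearest" agree. The *cell* of $c$ is

$$V_c=\{p\in\mathbb K: c\cdot p\ge c'\cdot p\text{ for all }c'\in C\}.$$

Its interior $V_c^\circ$ is nonempty and consists of the strictly ambiguous labelings whose only nearest pattern is $c$.

A process *stores* $C$ if every pattern is strictly consistent. Its *error set* is then

$$\mathcal E=\bigcup_{c\in C}\{p\in V_c^\circ:\ \mathcal T^t(p)\not\to c\}.$$

If $\mathcal E$ has empty interior, (F3) shows that the patterns are the only strictly consistent labelings.

## 3. Kaleidoscopic Sets and their Classification

Two patterns $a,b$ are *adjacent* if they span an edge of the convex hull of $C$. We then call $d=b-a$ an *edge vector* leaving $a$, and $H_d=\{p\in E:d\cdot p=0\}$ a *mirror*. Since $d\cdot a=-|d|^2/2$, the reflection

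$$S_d(p)=p-\frac{2\,d\cdot p}{|d|^2}\,d$$

exchanges $a$ and $b$. We call $C$ *kaleidoscopic* if $S_d(C)=C$ for every edge vector $d$.

The edge vectors leaving $c$ span the extreme rays of $\operatorname{cone}(C-c)$. Thus $V_c$ is cut out of $\mathbb K$ by the corresponding inequalities $d\cdot p\le0$.

If $a,b$ are adjacent, then $V_a\cap V_b$ contains a nonempty relatively open subset of their mirror. Indeed, some $y\in E_0$ has its largest inner product with $C$ exactly at $a$ and $b$. For small $\epsilon>0$, a neighborhood of $o+\epsilon y$ in the mirror lies in both cells.

**Lemma 3.1.** *The set $C$ is kaleidoscopic if and only if, for every $c\in C$, each mirror that meets $V_c^\circ$ passes through $c$.*

**Proof:** Let $C$ be kaleidoscopic and $p\in H_d\cap V_c^\circ$. The pattern $S_d(c)$ is as near to $p$ as $c$ is. So $S_d(c)=c$, which means $c\in H_d$.

Conversely, assume the condition on mirrors. We first show that, for every edge vector $d$ and pattern $c$,

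$$d\cdot c<0\quad\Longrightarrow\quad d\in\operatorname{cone}(C-c).\tag{2}$$

Here $H_d$ misses $V_c^\circ$, so $d\cdot p\le0$ on $V_c$. If $y\in E_0$ satisfies $y\cdot(c'-c)\le0$ for all $c'\in C$, then $o+\epsilon y\in V_c$ for small $\epsilon>0$, and hence $d\cdot y\le0$. Farkas' lemma gives (2).

Now let $d=b-a$ be an edge vector with $d\cdot c<0$. By (2), $d=\sum t_jd_j$, where $t_j>0$ and the $d_j$ are edge vectors leaving $c$. Each $d_j$ is nonpositive where $c_u=1$ and nonnegative where $c_u=0$, so no cancellation occurs. It follows that each $d_j$ vanishes wherever $d$ does, and that $a_u=c_u$ wherever $d_u\ne0$.

Therefore $d_j\cdot a=d_j\cdot c<0$, and (2) gives $d_j\in\operatorname{cone}(C-a)$. Since $d$ spans an extreme ray of this cone, each $d_j$ is a positive multiple of $d$. All entries lie in $\{0,\pm1\}$, so $d_j=d$. Thus $S_d(c)=c+d\in C$. If $d\cdot c>0$ we use $-d$ instead, and if $d\cdot c=0$ then $S_d(c)=c$. □

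Consider the following three families of metric spaces:

* *constant-weight codes*: all binary words of a given length and weight, with the Hamming distance;
* *even-weight codes*: all binary words of a given length and even weight, with the Hamming distance;
* *biorthogonal codes*: finitely many pairs of points, at distance 2 within a pair and 1 otherwise.

Mutually orthogonal $\pm1$ patterns together with their negatives form a rescaled biorthogonal code. In a *product* of metric spaces, the distances in the factors are added.

**Theorem 3.2.** *The set $C$ is kaleidoscopic if and only if, with the Hamming distance, it is isometric to a product of rescaled codes from these three families.*

**Proof:** The Hamming distance between patterns is $|a-b|^2/2$, so it determines $C$ up to congruence. The three families correspond to the vertex sets of hypersimplices, half-cubes and cross-polytopes. In centered standard coordinates, the reflection exchanging the ends of an edge is a signed permutation that preserves the polytope. An edge of an orthogonal product comes from an edge of one factor. This proves sufficiency.

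Let $C$ be kaleidoscopic, and let $\Phi$ be its set of edge vectors. Both $d$ and $S_d(c)-c$ have entries in $\{0,\pm1\}$, so

$$2\,d\cdot c/|d|^2\in\{0,\pm1\}\qquad(d\in\Phi,\ c\in C).\tag{3}$$

The reflections $S_d$ permute $\Phi$, so by (3) it is a reduced crystallographic root system in its span. Its Weyl group is transitive on $C$, because the graph of a polytope is connected. Also, $C$ is a translate of its projection onto that span. By (3), this projection is an orthogonal product of orbits of minuscule weights, one for each irreducible component of $\Phi$.

The list of minuscule weights [13, Ch. VIII, §7.3] shows that each orbit is the vertex set of a hypersimplex, cube, half-cube or cross-polytope, or of one of the Gosset polytopes $2_{21}$ and $3_{21}$. A cube is a product of two-point constant-weight codes.

It remains to exclude the Gosset polytopes. Each factor is congruent to a subset of $C$, on which some coordinate $p_u$ takes exactly two values. Its vertices are therefore covered by two proper faces. But $2_{21}$ has 27 vertices, with at most 10 on a facet, and $3_{21}$ has 56, with at most 12 on a facet [14, §11.8]. □

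Reflections in the edges of a polytope are the basic device of Coxeter matroid theory [15]. The same list of polytopes, with the same two exceptions, is familiar from the theory of hypercube embeddings [16].

Equation (3) gives a quick test. A closest pair $a,b$ is always adjacent, since $(a+b)\cdot c$ is largest exactly at $c=a,b$. In a kaleidoscopic set, the distances from any pattern to $a$ and $b$ must therefore be equal or differ by the minimum distance. The $[7,4]$ Hamming code fails this test. So does the set of one-to-one assignments of $n\ge3$ labels to $n$ objects.

## 4. Invariance of the Mirrors

A boundary between basins is invariant under the process. Since the operator is rational, invariance of a flat piece of boundary extends to the whole hyperplane.

**Lemma 4.1.** *Suppose that $\mathcal T$ stores $C$ and $\mathcal E$ has empty interior. Then $\mathcal T(V_c)\subset V_c$ for every pattern $c$, and $\mathcal T(H\cap\mathbb K)\subset H$ for every mirror $H$.*

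**Proof:** The basins of the patterns are disjoint and open in $\mathbb K$, and each contains a dense subset of the corresponding cell. So the basin of $c$ misses all other cells, and its closure is $V_c$. The first claim follows by continuity.

For an edge vector $d=b-a$, the rational function $d\cdot\mathcal T(p)$ now vanishes on $V_a\cap V_b$. This set has nonempty interior in $H_d$, so the function vanishes on all of $H_d\cap\mathbb K$. □

**Theorem 4.2.** *Suppose that $\mathcal T$ stores a set $C$ that is not kaleidoscopic. Then $\mathcal E$ is nonempty. If $\mathcal T$ is one-to-one, then $\mathcal E$ has nonempty interior.*

**Proof:** By Lemma 3.1, some mirror $H$ meets a cell $V_c^\circ$ and misses $c$. Assume that $\mathcal E$ has empty interior, since otherwise both claims hold. Orbits starting in $H\cap V_c^\circ$ stay in $H$, so this set lies in $\mathcal E$.

Suppose also that $\mathcal T$ is one-to-one. It preserves both $\mathbb K^\circ$ and the boundary of $\mathbb K$, so the image of $H\cap\mathbb K^\circ$ is closed in $H\cap\mathbb K^\circ$. By invariance of domain it is also open, and is therefore the whole set. Hence no other point of $\mathbb K^\circ$ is mapped into $H$.

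The two patterns defining $H$ are fixed, so each side of $H$ in $\mathbb K^\circ$ is mapped into itself. The part of $V_c^\circ$ on the side opposite to $c$ is then an open subset of $\mathcal E$, a contradiction. □

## 5. Recall with Symmetric Compatibilities

A process that is not one-to-one might carry labelings across an invariant mirror in a single step. We now show that this cannot rescue a symmetric process. The first lemma is a strict local form of the convexity that underlies the Baum-Eagon inequality (cf. [17]).

**Lemma 5.1.** *At a fixed point $z$ of a symmetric process, all eigenvalues of $D\mathcal T(z)$ on $E_0$ are positive.*

**Proof:** The subspace $Y=\{\xi\in E_0:\xi_u=0\text{ whenever }z_u=0\}$ is invariant. On $E_0/Y$ the derivative is diagonal, with positive entries $q_u/Z_i$.

For $\xi\in Y$ write $\xi_u=z_uh_u$, with $h_u=0$ when $z_u=0$. Give $Y$ the inner product $\langle\xi,\xi'\rangle=\sum_uZ_iz_uh_uh'_u$. We have $q_u(z)=Z_i(z)$ whenever $z_u>0$, and $\sum_\lambda\xi'_{i\lambda}=0$. Writing $A=\sum_\alpha a_\alpha p^\alpha$ and differentiating (1), we obtain

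$$\langle D\mathcal T(z)\xi,\xi'\rangle=\sum_uq_uz_uh_uh'_u+\sum_{u,v}\frac{\partial q_u}{\partial p_v}\xi'_u\xi_v=\frac1K\sum_\alpha a_\alpha z^\alpha(\alpha\cdot h)(\alpha\cdot h').$$

This form is symmetric and positive semidefinite.

To see that it is definite, let $\xi\ne0$. For each object choose a label that maximizes $h_u$ subject to $z_u>0$. These choices define a vertex $e$. We have $h\ge0$ on all chosen pairs, and $h_u>0$ for one of them. Since $q_u(e)>0$, some monomial with $a_\alpha>0$ contains $p_u$ and involves only chosen pairs. For this monomial $z^\alpha>0$ and $\alpha\cdot h>0$. □

**Theorem 5.2.** *If a symmetric process of any order stores a set that is not kaleidoscopic, then its error set has nonempty interior.*

**Proof:** Suppose that the interior is empty, so that Lemma 4.1 applies. By Lemma 3.1 there are a pattern $c$ and a linear form $\ell$, defining a mirror that meets $V_c^\circ$, with $\ell(c)>0$. The convex set $Q=V_c\cap\{\ell\le0\}$ is compact, has nonempty interior, and does not contain $c$. Let $X$ be the set of maximizers of $A$ on $Q$.

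Take $z\in X$. We know that $\mathcal T(z)\in V_c$, and that $\ell(\mathcal T(z))=0$ if $\ell(z)=0$. So an initial piece of the segment from $z$ to $\mathcal T(z)$ lies in $Q$. This gives $\nabla A(z)\cdot(\mathcal T(z)-z)\le0$, and $z$ is fixed by (F1).

We claim that points of $Q$ near $z$ are mapped into $Q$. If $\ell(z)<0$, this follows from continuity and the invariance of $V_c$. If $\ell(z)=0$, use the invariance of the mirror to write $\ell\circ\mathcal T=M\ell$, where $M$ is rational with denominator $\prod_iZ_i$. Differentiating at $z$ shows that $M(z)$ is an eigenvalue of $D\mathcal T(z)$. By Lemma 5.1, $M$ is positive near $z$, which proves the claim.

Thus a neighborhood of $X$ in $Q$ is mapped into $Q$. By compactness it contains $\{p\in Q:A(p)>\max_QA-\eta\}$ for some $\eta>0$. This set is forward invariant by (F2). Its interior is nonempty and lies in $\mathcal E$, a contradiction. □

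The idea of trapping orbits near a set of maxima goes back to Baum and Sell [18]. Here $X$ need not consist of local maxima of $A$ on $\mathbb K$, because the mirror forms part of the trap.

Symmetric processes do achieve error-free recall for two of the three families in their standard form. In the next statement the labels are 0 and 1, and $n\ge2$. The first case is an analog of the network in [11].

**Proposition 5.3.** *The words of weight $k$, where $0<k<n$, are stored with empty error set by a symmetric process of order 2. The words of even weight are stored with empty error set by a symmetric process of order $n$.*

**Proof:** In the first case, put $r_{ii}=0$ and, for $i\ne j$,

$$r_{ij}(0,1)=r_{ij}(1,0)=n,\qquad r_{ij}(1,1)=k+\tfrac12,\qquad r_{ij}(0,0)=n-k+\tfrac12 .$$

Let $x_i=p_{i1}$, $y_i=\log(x_i/(1-x_i))$ and $\sigma_i=\sum_{j\ne i}x_j$. The update is $y_i'=y_i+\varphi(\sigma_i)$, where $\varphi=\log(q_{i1}/q_{i0})$ is smooth on $[0,n-1]$, has negative derivative, and vanishes at $k-\frac12$. So the patterns are stored.

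Suppose that $x_1\ge\dots\ge x_k>x_{k+1}\ge\dots\ge x_n$. This order persists, and each step increases the gap $y_k-y_{k+1}$ by at least a fixed positive multiple of $x_k-x_{k+1}$. If $x_{k+1}\le1/(4n)$, then $\sigma_k\le k-\frac34$, and $y_k$ rises by at least a fixed amount. Likewise, $y_{k+1}$ falls by at least a fixed amount if $x_k\ge1-1/(4n)$.

The steps are bounded, so $y_k$ is bounded below and $y_{k+1}$ above. Hence $x_k-x_{k+1}$ stays away from zero, and the gap tends to infinity. For any $y^*$, at late times $y_k\le y^*$ therefore forces $x_{k+1}\le1/(4n)$. This gives $\liminf y_k\ge y^*-\max|\varphi|$. Thus $x_k\to1$, and in the same way $x_{k+1}\to0$.

In the second case, put $x_i=p_{i0}-p_{i1}$ and take $q=\nabla A/n$, where

$$A=2\prod_i(p_{i0}+p_{i1})+\prod_ix_i .$$

The coefficients of $A$ are nonnegative. Let $\pi$, $\pi_i$ and $\pi_{ij}$ be the product of all the $x$'s with the indicated factors omitted. The supports are $(2\pm\pi_i)/n$, so the patterns are stored, and

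$$x_i'-x_i=\frac{(1-x_i^2)\pi_i}{2+\pi},\qquad x_j'\pm x_i'=(x_j\pm x_i)\frac{2\pm\pi_{ij}}{2+\pi}.$$

Changing an even number of signs commutes with the update. So it suffices to treat the cell of $x=(1,\dots,1)$, where $x_i+x_j>0$ for all $i\ne j$.

At most one coordinate, say $x_1$, is nonpositive. While it remains so, each $x_j+x_1$ with $j\ne1$ increases, and $x_1$ rises by at least a fixed amount per step. The differences $x_j-x_1$ stay positive, so eventually all coordinates are positive. They then increase to a fixed point, which must be $(1,\dots,1)$. □

Theorem 5.2 admits no positive lower bound on the error that holds for all orders. This follows from the usual high-order Hebbian rule (cf. [9]).

**Proposition 5.4.** *Every $C$ is stored by symmetric processes whose error sets have arbitrarily small volume.*

**Proof:** Take $r(u_1,\dots,u_K)=K^{-K}+\sum_{c\in C}c_{u_1}\cdots c_{u_K}$. As $K\to\infty$, the ratio $q_u(p)/(c\cdot p)^{K-1}$ tends to $c_u$, pointwise on $V_c^\circ$ and uniformly on $\{\delta_c\le\frac14\}$. For large $K$, each wrong label on the latter set has at most half the support of the right one. So $c$ is stored and attracts that set. Each $p\in V_c^\circ$ enters it in one step once $K$ is large, and bounded convergence completes the proof. □

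## 6. Error-Free Recall with Arbitrary Compatibilities

We first design smooth maps and then approximate them by relaxation operators, keeping all mirrors exactly invariant. The tools are logarithmic vector fields [19] and weighted sums of logarithms, as used in the theory of permanence [20].

Let $\mathcal L$ consist of the coordinates $p_u$ and one form $d\cdot p$ for each mirror. Put

$$\Delta=\prod_{\ell\in\mathcal L}\ell,\qquad\Sigma=\{p\in\mathbb K:\Delta(p)=0\},\qquad\mathcal L_c=\{\ell\in\mathcal L:\ell(c)\ne0\}.$$

The *star* of a pattern $c$ is

$$U_c=\{p\in\mathbb K:\ell(p)\ell(c)>0\text{ for all }\ell\in\mathcal L_c\}.$$

It is convex and open in $\mathbb K$, and $c$ is the only nearest pattern of each of its points. Write $U=\bigcup_cU_c$ and $B=\Sigma\setminus U$. The set $B$ is compact and contains each $\overline{U_c}\setminus U_c$.

A polynomial field $w:E\to E_0$ is *tangent* if $\ell(w(p))$ is divisible by $\ell(p)$ for every $\ell\in\mathcal L$. An *admissible field* is a finite sum $v=\sum\phi_jw_j$, with $w_j$ tangent and $\phi_j$ smooth. It has smooth *rates* $\mu_\ell$, defined by $\ell(v)=\mu_\ell\,\ell$.

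If $1+\mu_\ell>0$ on $\mathbb K$ for every coordinate $\ell$, then $\mathrm{id}+v$ maps $\mathbb K$ into itself. A finite composition $F$ of such maps is called a *model*. It has smooth *multipliers* $M_\ell$, defined by $\ell\circ F=M_\ell\,\ell$. We write $M_u$ for the multiplier of $p_u$. A model fixes every vertex, so $M_\ell(c)=1$ for $\ell\in\mathcal L_c$.

**Lemma 6.1.** *Every model can be approximated in $C^1(\mathbb K)$, together with its multipliers, by polynomial models that are relaxation operators with positive compatibilities and supports $q_u=M_u$.*

**Proof:** Replace each $\phi_j$ by a $C^1$-close polynomial. Since $M_\ell^{g\circ f}=(M^g_\ell\circ f)M^f_\ell$, this approximates the composition and its multipliers. The new $M_u$ are polynomials, positive on $\mathbb K$, with $\sum_\lambda p_{i\lambda}M_{i\lambda}=1$.

Handelman's theorem [21] states that a polynomial strictly positive on a full-dimensional compact polytope is a nonnegative combination of products of its defining affine functions. For small $\eta>0$, therefore, $M_u-\eta$ agrees on $E$ with a polynomial in $p$ with nonnegative coefficients. Make these polynomials homogeneous of a common degree $K-1\ge1$, using the identity $n^{-1}\sum_vp_v=1$. Adding $\eta(n^{-1}\sum_vp_v)^{K-1}$ gives supports with positive coefficients and $Z_i=1$. □

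Put $\theta=1/(4|\mathcal L|)$. Give the coordinates weight $\omega_\ell=1$ and the mirror forms weight $\omega_\ell=\theta$. A model is *attracting* if there is $\kappa>0$ such that, for every pattern $c$:

* (a) $M_\ell>0$ on $\overline{U_c}$ for all $\ell\in\mathcal L_c$;
* (b) $M_u(c)<1$ whenever $c_u=0$;
* (c) $G_c:=\sum_{\ell\in\mathcal L_c}\omega_\ell\log M_\ell\ge\kappa\,\delta_c$ on $\overline{U_c}$.

Under an attracting model, every orbit in $U_c$ tends to $c$. Indeed, $U_c$ is invariant by (a). The function $\sum_{\mathcal L_c}\omega_\ell\log|\ell|$ is bounded above and gains $G_c$ at each step, so $\delta_c$ is summable along the orbit.

The property survives sufficiently close approximation in the sense of Lemma 6.1. For (c), the change in $G_c$ vanishes at $c$ and has small gradient on the convex set $\overline{U_c}$, so it is at most $\kappa\delta_c/2$ in absolute value. By (b), the approximating process stores $C$.

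The last assertion of the next lemma is needed only in Section 7. At a point of $\mathbb K^\circ$ lying on exactly one mirror, we use orthonormal coordinates $(s,y)$, centered at the point, in which the mirror is $s=0$.

**Lemma 6.2.** *There is an attracting model $f$ whose multipliers are positive on $\mathbb K$ and satisfy $\prod_{\mathcal L}M_\ell>1$ on $B$. Given finitely many points $z_j\in B\cap\mathbb K^\circ$, each on exactly one mirror, we may also require, for some $0<\epsilon<1$, that*

$$f(s,y)=((1+\epsilon)s,(1-\epsilon)y)\quad\text{near each }z_j.\tag{4}$$

**Proof:** For $z\in B$ let $w_z(p)=p-z$, except that $w_{z_j}(s,y)=(s,-y)$. In both cases $w_z(z)=0$. The rate $\ell(w_z)/\ell$ equals 1 if $\ell(z)=0$, and vanishes at $z$ otherwise.

Choose an open ball $O_z$ about $z$ on which the forms with $\ell(z)\ne0$ have no zeros, and on which their rates have absolute values summing to at most $\theta/2$. Take it so small that it contains no pattern and no $z_j\ne z$. Multiplying $w_z$ by $\prod_{\ell(z)\ne0}\ell$ gives a tangent field. Hence $\chi_zw_z$ is admissible for every smooth $\chi_z$ compactly supported in $O_z$.

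Choose finitely many such $\chi_z\ge0$, with $\chi_{z_j}=1$ near $z_j$, whose sum $\chi$ is positive on $B$. The set $\overline{U_c}\cap\{\chi=0\}$ is a compact subset of $U_c$ containing $c$. Choose a smooth $\psi_c\ge0$ that is positive on it and whose support in $\mathbb K$ lies in $U_c$. The field

$$v=\sum_z\chi_zw_z+\sum_c\psi_c\,(c-p)$$

is admissible, the second sum for the same reason as the first. On $B$ its rates satisfy $\sum_{\mathcal L}\mu_\ell\ge\chi/2>0$.

Fix $c$. If $O_z$ meets $\overline{U_c}$, then some $\ell\in\mathcal L_c$ vanishes at $z$, for otherwise $z$ would lie in $U_c$. The weighted sum over $\mathcal L_c$ of the rates of $w_z$ is therefore at least $\theta/2$ on $O_z$.

On $U_c$, the field $c-p$ has rates

$$\frac{\ell(c)}{\ell(p)}-1\ \ge\ 1-\frac{\ell(p)}{\ell(c)}\qquad(\ell\in\mathcal L_c).$$

For the coordinates, the right sides sum to $\delta_c$. For a mirror form the right side is at least $-2\delta_c$, because $|\ell(c)|\ge1$ and $|\ell(p-c)|\le\|p-c\|_1$. So the weighted sum is at least $\delta_c/2$. Since $\chi+\psi_c>0$ on $\overline{U_c}$, there is $\kappa_0>0$ with

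$$\sum_{\ell\in\mathcal L_c}\omega_\ell\mu_\ell\ \ge\ \tfrac\theta2\chi+\tfrac12\psi_c\delta_c\ \ge\ \kappa_0\delta_c\quad\text{on }\overline{U_c}.$$

Let $f=\mathrm{id}+\epsilon v$, so that $M_\ell=1+\epsilon\mu_\ell$. For $\ell\in\mathcal L_c$ we have $\mu_\ell(c)=0$, and hence $\mu_\ell^2=O(\delta_c)$. For small $\epsilon$ all multipliers are positive. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, then gives (c) and the bound on $B$. If $c_u=0$, the rate of $p_u$ at $c$ is $-\psi_c(c)<0$, which gives (b). Finally, $v=w_{z_j}$ near $z_j$, which gives (4). □

**Theorem 6.3.** *Some relaxation process of finite order stores $C$ with empty error set if and only if $C$ is kaleidoscopic. The compatibilities can then be taken positive.*

**Proof:** Necessity is Theorem 4.2. If $C$ is kaleidoscopic, Lemma 3.1 shows that no form in $\mathcal L_c$ vanishes on $V_c^\circ$. Thus $V_c^\circ\subset U_c$, and we apply Lemma 6.1 to the model of Lemma 6.2. □

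## 7. Recall of Arbitrary Patterns Almost Everywhere

For any other set, mirrors cut off parts of the cells from their patterns. An asymmetric process can carry almost all of these labelings across the mirrors. The difficulty is to do so continuously without creating new attractors. We arrange that the labelings left behind are stretched as in a horseshoe map, so that they have measure zero.

**Theorem 7.1.** *Every set $C$ is stored by a relaxation process of finite order, with positive compatibilities, whose error set has measure zero.*

**Proof:** Call the components of $\mathbb K\setminus\Sigma$ *chambers*. Each is convex and lies in one $V_c^\circ$. A chamber either lies in a star or misses $U$, and in the second case we call it *far*. The boundary of a far chamber lies in $B$. If there are no far chambers, Lemmas 6.1 and 6.2 give a process with $\mathcal E\subset\Sigma$. So assume that there are some.

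*Step 1: repulsion.* For each far chamber $Q\subset V_c^\circ$ choose $b_Q\in Q$ and $e_Q\in U_c\setminus\Sigma$. For a generic choice, the segment $I_Q=[b_Q,e_Q]\subset V_c^\circ$ avoids all intersections of two mirrors. These segments meet $B$ transversally, at finitely many points $z_j$. Let $f$ be the model of Lemma 6.2 for these points.

Choose $R>0$ so that the cylinders $\{|s|\le2R,\ |y|\le R\}$ about the $z_j$ are disjoint and meet no hyperplane of $\mathcal L$ other than $s=0$. We also require that (4) holds and $\partial\Delta/\partial s\ne0$ on them. Their central discs $s=0$ lie in $B$.

Put $\rho=|\Delta|$. The map $f$ preserves each chamber, and $\rho\circ f=\rho\prod M_\ell$. The product is positive on $\mathbb K$ and exceeds 1 on $B$. By compactness there is $\tau>1$ such that, for every sufficiently small $\nu>0$, we have $\rho\circ f\ge\min\{\tau\rho,4\nu\}$ on the far chambers. By induction, on these chambers,

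$$\rho(f^N(p))\ge\min\{\tau^N\rho(p),\,4\nu\}\qquad(N\ge1).\tag{5}$$

Fix $\nu$ so that, in addition, $\rho>4\nu$ at every $b_Q$ and on the parts $R\le|s|\le2R$ of the cylinders.

*Step 2: the jump.* Let $\alpha$ and $\beta$ be smooth nondecreasing functions that rise from 0 to 1 on $[\nu,2\nu]$ and $[2\nu,3\nu]$ respectively and are constant elsewhere, with $\beta'>0$ on $(2\nu,3\nu)$. On a far chamber $Q$ define

$$g(p)=p+\alpha(\rho(p))\,(b_Q-p)+\beta(\rho(p))\,(e_Q-b_Q),$$

and let $g$ be the identity elsewhere. If $\rho(p)\le2\nu$, then $g(p)\in Q$ and $\rho(g(p))\ge\rho(p)$, since $\log\rho$ is concave on $Q$. If $\rho(p)\ge2\nu$, then $g(p)\in I_Q$, and if $\rho(p)\ge3\nu$, then $g(p)=e_Q$.

The field $g-\mathrm{id}$ vanishes near $\Sigma$. It is therefore $\Delta$ times a smooth field, and so is admissible. Also $g(V_c^\circ)\subset V_c^\circ$, so each form without zeros in $V_c^\circ$ has a positive multiplier on $V_c$. In particular, $g$ is a model.

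The model $F=g\circ f^N$ has the same positivity property. It is attracting, because $f^N$ is attracting and $g$ is the identity on $\overline U$. Consequently every sufficiently close approximation $\mathcal T$ given by Lemma 6.1 stores $C$, preserves each cell, and carries each star to its pattern. It remains to choose $N$ and $\mathcal T$ so that almost every orbit enters $U$.

*Step 3: stretching.* In the coordinates at $z_j$, define the curve $\gamma_j(\sigma)=g(\sigma,0)$ for $|\sigma|\le R$. It meets $B$ at $\sigma=0$, and otherwise only where $2\nu<\rho(\sigma,0)<3\nu$. In that range it runs along a segment $I_Q$ with nonzero speed. Thus it meets $B$ finitely often, each time transversally and at some $z_k$.

Surround these parameter values by short disjoint closed intervals, which we call *passages*, and let $P$ be their total number. We can find $\kappa_1,L>0$ such that each passage is mapped into the interior of a cylinder, in whose coordinates

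$$|ds/d\sigma|>\kappa_1,\qquad|dy/d\sigma|<L\,|ds/d\sigma|.\tag{6}$$

Choose $0<\eta<R$ so that the slabs $W_k=\{|s|\le\eta,\ |y|\le R\}$ have positive distance from the parts of the curves outside the passages. Put $W=\bigcup W_k$.

Let $\Gamma$ be the union of the curves $\gamma_j$ and the segments $I_Q$. It meets $B$ only at the $z_k$, so it has a compact neighborhood $\Gamma^+\subset\mathbb K$ with $\Gamma^+\cap B\subset W^\circ$. Call the graph of a $C^1$ function $y=\phi(s)$ over an interval a *horizontal arc* if it lies in a slab and $|\phi'|\le L$. None of these choices depends on $N$.

We claim that, for $N$ large and then $\mathcal T$ close enough to $F$:

* (i) $\mathcal T$ maps $\Gamma^+\setminus(W\cup U)$ into $U$.
* (ii) $\mathcal T(W)\subset U\cup\Gamma^+$.
* (iii) On any horizontal arc, the points mapped into $W\setminus U$ lie in at most $P$ subarcs. Each is mapped onto a horizontal arc, with the $s$-coordinate stretched by a factor of at least $2P$.
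* (iv) For $p$ in a far chamber, either $\mathcal T(p)\in\Gamma^+$ or $\rho(\mathcal T(p))\ge\frac{1+\tau}2\rho(p)$.

For (i), the compact set $\Gamma^+\setminus(W^\circ\cup U)$ misses $\Sigma$. By (5), $F$ maps it into the set of points $e_Q$ when $N$ is large. These points lie in the open set $U$.

For (ii) and (iii), take $(s,y)\in W_j$ and put $\sigma=(1+\epsilon)^Ns$. If $|\sigma|\ge R$, one of the first $N$ iterates under $f$ lies in the part $R\le|s|\le2R$ of the cylinder. That iterate lies in a star, or in a far chamber with $\rho>4\nu$. In either case $F(s,y)\in U$. These points form a compact set, so $\mathcal T$ also maps them into $U$.

If $|\sigma|\le R$, the image of a horizontal arc under $F$ is

$$\sigma\longmapsto g\big(\sigma,\ (1-\epsilon)^N\phi((1+\epsilon)^{-N}\sigma)\big).$$

Its $C^1$ distance from $\gamma_j$, on its domain, tends to zero as $N\to\infty$, uniformly over all horizontal arcs. For large $N$ it therefore lies in the interior of $\Gamma^+$ and misses $W$ outside the passages. On each passage it stays inside the corresponding cylinder and satisfies (6). All of this holds with a uniform margin.

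Fix such an $N$, large enough for (i) and with $(1+\epsilon)^N\kappa_1>2P$. The same statements then hold for every $\mathcal T$ that is $C^1$-close enough to $F$. On a passage the new coordinate $s$ is monotone, so the condition $|s|\le\eta$ selects at most one subarc. This proves (ii) and (iii).

For (iv), if $\rho(f^N(p))\ge2\nu$, then $F(p)\in\Gamma$, and so $\mathcal T(p)\in\Gamma^+$. Otherwise (5) gives $\rho(F(p))\ge\tau\rho(p)$, that is, $|\prod M^F_\ell(p)|\ge\tau$. The multipliers of $\mathcal T$ are uniformly close to those of $F$, which gives (iv).

*Step 4: measure.* Let $\Omega$ be the closed set of points whose whole orbit lies in $W\setminus U$. On a horizontal arc, take the measure in the coordinate $s$ of the points whose first $t$ images lie in $W\setminus U$. Let $m_t$ be the supremum of this measure over all arcs. Then $m_0\le2\eta$, and (iii) gives $m_{t+1}\le Pm_t/(2P)=m_t/2$. By Fubini's theorem, $\Omega$ is null.

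Consider an orbit that avoids both $U$ and $\Sigma$. Since $\rho$ is bounded, (iv) makes it visit $\Gamma^+$. By (i) and (ii) it stays in $W$ from then on. Thus every point whose orbit avoids $U$ belongs to $\bigcup_{t\ge0}\mathcal T^{-t}(\Sigma\cup\Omega)$.

By (F3), the polynomial $\det D\mathcal T$ is not identically zero. So $\mathcal T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Hence almost every point of $V_c$ enters $U$. Its orbit stays in $V_c$, so the star it enters is $U_c$, and it tends to $c$. □

## 8. Summary and Discussion

For processes of arbitrary finite order with positive supports, the possibility of error-free recall depends only on the distances between the patterns. It exists precisely for products of rescaled constant-weight, even-weight and biorthogonal codes. For every other set, including the one-to-one assignments of three or more objects, a symmetric process can make the volume of its errors small but never zero. An asymmetric process can make it zero. This adds a mathematical reason to the biological ones given in [4] for allowing asymmetric compatibilities.

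The results also bear on the practice of adding a constant to all compatibilities, which leaves the consistent labelings unchanged. A large constant makes $\mathcal T$ close to the identity in $C^1$, and hence one-to-one. By Theorem 4.2, such a shift creates an open set of errors in the process of Theorem 7.1 whenever $C$ is not kaleidoscopic.

Two questions remain open. First, we have not shown that every kaleidoscopic set can be recalled without error by a *symmetric* process. Proposition 5.3 covers only the standard constant-weight and even-weight codes. Second, the constructions of Sections 6 and 7 give no bound on the order. The obstructions apply in full to the original pairwise algorithm, but we do not know exactly which sets it can recall.

## References

1. A. Rosenfeld, R.A. Hummel, and S.W. Zucker, "Scene labeling by relaxation operations," *IEEE Trans. Syst. Man Cybern.*, Vol. 6, pp. 420–433, 1976.
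2. R.A. Hummel and S.W. Zucker, "On the foundations of relaxation labeling processes," *IEEE Trans. Pattern Anal. Machine Intell.*, Vol. 5, pp. 267–287, 1983.
3. T. Elfving and J.-O. Eklundh, "Some properties of stochastic labeling procedures," *Comput. Graph. Image Processing*, Vol. 20, pp. 158–170, 1982.
4. M. Pelillo, "The dynamics of nonlinear relaxation labeling processes," *J. Math. Imaging Vision*, Vol. 7, pp. 309–323, 1997.
5. L.E. Baum and J.A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," *Bull. Amer. Math. Soc.*, Vol. 73, pp. 360–363, 1967.
6. M. Pelillo and A.M. Fanelli, "An asymmetric associative memory model based on relaxation labeling processes," in *Proc. ESANN'95*, Brussels, 1995, pp. 223–228.
7. J. Bruck and M. Blaum, "Neural networks, error-correcting codes, and polynomials over the binary n-cube," *IEEE Trans. Inform. Theory*, Vol. 35, pp. 976–987, 1989.
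8. A. Dembo and O. Zeitouni, "General potential surfaces and neural networks," *Phys. Rev. A*, Vol. 37, pp. 2134–2143, 1988.
9. D. Krotov and J.J. Hopfield, "Dense associative memory for pattern recognition," in *Advances in Neural Information Processing Systems 29*, 2016.
10. D. Heger and K. Krischer, "A robust autoassociative memory with coupled networks of Kuramoto-type oscillators," arXiv:1604.02085, 2016.
11. E. Majani, R. Erlanson, and Y. Abu-Mostafa, "On the K-winners-take-all network," in *Advances in Neural Information Processing Systems 1*, 1989.
12. A. Cayley, "The Newton-Fourier imaginary problem," *Amer. J. Math.*, Vol. 2, p. 97, 1879.
13. N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 7–9*, Springer: Berlin, 2005.
14. H.S.M. Coxeter, *Regular Polytopes*, 3rd ed., Dover: New York, 1973.
15. A.V. Borovik, I.M. Gelfand, and N. White, *Coxeter Matroids*, Birkhäuser: Boston, 2003.
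16. M.M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer: Berlin, 1997.
17. P.G. Doyle and J. Reeds, "The knee-jerk mapping," arXiv:math/0606068, 2006.
18. L.E. Baum and G.R. Sell, "Growth transformations for functions on manifolds," *Pacific J. Math.*, Vol. 27, pp. 211–227, 1968.
19. K. Saito, "Theory of logarithmic differential forms and logarithmic vector fields," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, Vol. 27, pp. 265–291, 1980.
20. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press: Cambridge, 1998.
21. D. Handelman, "Representing polynomials by positive linear functions on compact convex polyhedra," *Pacific J. Math.*, Vol. 132, pp. 35–62, 1988.
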